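# Estimation of the Cox regression coefficient when failure times with mass points are grouped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ties in survival data have two sources: the failure distribution may have mass points, and recorded times may be grouped. Each source has its own version of the Cox model. We study what can be learned about the Cox coefficient when both are present. Grouping then leaves, in each interval, an unknown link indexed by an entire function with only negative zeros. A binary covariate identifies the coefficient only up to an explicit interval, whereas continuous covariates identify it. In the latter case, we show that a nonzero coefficient is locally root-$n$ estimable if and only if some interval contains finitely many mass points, and we derive a limit distribution. Next, we determine the minimax risk. It is $n^{-1/2}\exp\{(c+o(1))\log n/\log\log n\}$, with an explicit $c>0$, if the coefficient is bounded away from zero. It is $\exp\{-(1+o(1))\sqrt{\log n\log\log n}\}$, slower than every power of $n$, if the coefficient may be near zero. Maximum likelihood attains both rates without a smoothing parameter.

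## 1 Introduction

Consider a failure time that is recorded only by the week, month or year in which it falls. Two regression models are routinely used for such data, and both descend from Cox (1972). If the underlying failure distribution is continuous, the interval hazards follow a complementary log-log model (Kalbfleisch and Prentice, 1973; Prentice and Gloeckler, 1978). If each recorded time is a single mass point, they follow a logistic model (Cox, 1972; Thompson, 1977).

Cox's original formulation allows a continuous part and mass points together. Baer (2026) derived its efficiency bound. Assuming finitely many mass points, he also proved that Cox's exact partial likelihood estimator attains the bound. That theory uses the exact failure times. His application concerns progression-free survival, where progression is detected at scheduled visits and death can occur between them. If such an endpoint were released by quarter, each recorded time would pool a continuous stretch with an unknown number of mass points. Neither of the two usual models would hold. It is then natural to ask whether the Cox coefficient can still be estimated, and how well. To our knowledge this question has not been considered.

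This work makes three contributions. First, we characterize the grouped model and study identification of its coefficient. Second, we show that finiteness of the set of mass points, a technical condition for exact times, decides whether root-$n$ estimation is possible from grouped times. Third, we find the minimax risk, including the constant in the exponent, and show that maximum likelihood attains it. Section 2 introduces the data and reviews related work. Sections 3, 4 and 5 develop the three contributions in turn. All proofs are in the Supplementary Material following Section 6.

## 2 Background

In this section, we define the model and the grouped data, and then review the closest literature.

### 2.1 The Cox model

Let $T^*>0$ be the failure time and $L\in\mathbb R^p$ the baseline covariates. Write $\Lambda(\cdot;\ell)$ for the cumulative hazard of $T^*$ given $L=\ell$, and $\delta$ for the jump of a function. We use the formulation of Cox (1972) and Baer (2026).

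**Definition 1.** The Cox model holds on $(0,\tau]$ with coefficient $\beta$ if, for a finite nondecreasing right-continuous function $A$ with $A(0)=0$,
$$
\frac{\mathrm d\Lambda(u;\ell)}{1-\delta\Lambda(u;\ell)}=e^{\beta^\top\ell}\,\mathrm dA(u).
$$
The jump times of $A$ are the *mass points*.

### 2.2 Grouped observations

Fix $0=t_0<\dots<t_K=\tau$ and put $I_k=(t_{k-1},t_k]$. We suppose $A(t_k)>A(t_{k-1})$ for each $k$. The censoring time $C^*\in\{t_1,\dots,t_K\}$ is independent of $T^*$ given $L$. We observe $n$ independent copies of $L$ and of the at-risk and failure indicators
$$
Y_k=I(T^*>t_{k-1},\,C^*\ge t_k),\qquad N_k=Y_k\,I(T^*\le t_k),\qquad k=1,\dots,K.
$$
The interval hazards are $h_k(\ell)=\mathbb P(N_k=1\mid Y_k=1,L=\ell)$.

### 2.3 Literature review

It has long been recognized that the logistic model is not preserved when intervals are merged. Aranda-Ordaz (1981) introduced a parametric family joining the two standard links, and Sueyoshi (1995) and Hess et al. (2016) considered flexible links for grouped durations. Tan (2020) developed inference under specified hazard probability and hazard odds models. Cho et al. (2025) studied continuous failure times under grouping that shrinks with $n$. In these works the link is known or parametric. Here it is determined by the unknown baseline $A$, and it ranges over an infinite-dimensional class.

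The closest theory concerns mixed proportional hazards, where an unknown frailty distribution is confounded with the scale of $\beta$. Ridder (1990) studied identification, including from grouped durations. Hahn (1994) and Ishwaran (1999) found zero information in such mixture models, Ishwaran (1996) obtained optimal uniform rates for Weibull mixtures, and Ridder and Woutersen (2003) gave conditions that restore positive information. Those rate and information results use the behavior of exact durations near zero. In our problem, the corresponding behavior is never observed and must be reached by analytic continuation. The trade-off involved resembles that in stable extrapolation (Batenkov et al., 2019; Demanet and Townsend, 2019).

## 3 The grouped model

In this section, we derive the likelihood and determine when it identifies $\beta$.

### 3.1 The likelihood

Let $\mathcal F$ be the class of entire functions
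$$
F(z)=e^{\alpha z}\prod_{j\ge1}(1+\theta_jz),\qquad \alpha,\theta_j\ge0,\qquad 0<\sigma(F):=\alpha+\sum_j\theta_j<\infty .
$$
These are classical Laguerre–Pólya functions. The reciprocal $1/F$ is the Laplace transform of a one-sided Pólya frequency distribution (Schoenberg, 1951), which plays the part of a frailty distribution.

**Proposition 1.** *Under the Cox model,*
$$
1-h_k(\ell)=1/F_k(e^{\beta^\top\ell}),\qquad k=1,\dots,K, \tag{1}
$$
*where $F_k\in\mathcal F$ has $\alpha$ equal to the continuous mass of $A$ on $I_k$, and $\theta_j$ equal to its jumps there. Every $(F_1,\dots,F_K)\in\mathcal F^K$ arises in this way.*

Since $\mathcal F$ is closed under products, model (1) is preserved when intervals are merged. Up to a term free of $(\beta,F_1,\dots,F_K)$, the log-likelihood is
$$
\sum_{k=1}^K\sum_{i=1}^n\big[N_{ik}\log h_k(L_i)+(Y_{ik}-N_{ik})\log\{1-h_k(L_i)\}\big]. \tag{2}
$$

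**Example 1 (Continuous).** If $I_k$ has no mass points, then $F_k(z)=e^{\alpha z}$ and (1) is the complementary log-log model.

**Example 1 (Discrete).** If $A$ increases on $I_k$ by a single jump, then $F_k(z)=1+\theta z$ and (1) is the logistic model. With $m$ equal jumps, $F_k(z)=(1+\theta z)^m$, which gives a link of Aranda-Ordaz (1981).

### 3.2 Identification

We first consider a two-sample comparison. Write $\operatorname{cloglog}h=\log\{-\log(1-h)\}$.

**Proposition 2.** *Let $L\in\{0,1\}$. The set of coefficients compatible with given hazards $h_k(0),h_k(1)\in(0,1)$ is the intersection over $k$ of the closed intervals with endpoints*
$$
\operatorname{cloglog}h_k(1)-\operatorname{cloglog}h_k(0)\quad\text{and}\quad\operatorname{logit}h_k(1)-\operatorname{logit}h_k(0).
$$

The two customary analyses therefore give the sharp bounds in each interval. To obtain point identification, we assume from now on that the covariates are continuous.

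**Assumption 1.** The support $\mathcal L$ of $L$ is compact and convex with nonempty interior, and $L$ has a Lebesgue density bounded away from zero on $\mathcal L$. Also, $\mathbb P(C^*=\tau\mid L)$ is bounded away from zero.

**Assumption 2.** The coefficient lies in a nonempty compact set $B$ that is the closure of its interior. Each $\sigma(F_k)$ lies in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma<\overline\sigma<\infty$.

We fix the law of $(L,C^*)$, which our estimators do not use, and let $\mathcal G$ be the resulting model for the observed data. Define
$$
H_k(\ell)=\log F_k(e^{\beta^\top\ell}),\qquad D(\beta)=\max_{\ell\in\mathcal L}\beta^\top\ell-\min_{\ell\in\mathcal L}\beta^\top\ell .
$$
Let $\|\cdot\|_2$ be the $L_2$ norm under the law of $L$. The constants $c,C>0$ and $m_0$ depend only on $\mathcal G$ unless stated otherwise, and $c,C$ may change between appearances.

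**Proposition 3.** *For each $\kappa\in(0,1/4)$ there is a constant $C_\kappa$ with the following property. Take two parameter values with $\beta\ne\tilde\beta$, take any $k$, and put $\epsilon=\|H_k-\tilde H_k\|_2$. Then there are $D>0$ and $\eta\in(0,2]$ such that $(1-2\kappa)D(\beta)\le D\le C$, $|\beta-\tilde\beta|\le C_\kappa D\eta$, and*
$$
\eta\le\max\big\{C^m/m!,\ \ C_\kappa m^3\coth^m(D/4)\,\epsilon\big\}\qquad\text{for all integers }m\ge m_0. \tag{3}
$$

If $\epsilon=0$, letting $m\to\infty$ gives a contradiction, so a single interval identifies $\beta$. The reason is that rescaling $\beta$ by $\gamma$ replaces $F(r)$ by $F(r^\gamma)$. For $0<\gamma<1$ this has a branch point at $r=0$, which no entire function can reproduce.

## 4 Root-$n$ estimation

Throughout this section, the true distribution $\mathbb P_0\in\mathcal G$ has $\beta_0\neq0$ in the interior of $B$, and each $\sigma(F_{k0})$ is in $(\underline\sigma,\overline\sigma)$. Let $d$ be the Hellinger distance.

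### 4.1 The role of the mass points

**Definition 2.** The coefficient is *locally root-$n$ estimable* at $\mathbb P_0$ if there are estimators $\hat\beta_n$ such that $\sqrt n\{\hat\beta_n-\beta(\mathbb P^{(n)})\}$ is bounded in probability under $\mathbb P^{(n)}$, for every sequence $\mathbb P^{(n)}\in\mathcal G$ with $d(\mathbb P^{(n)},\mathbb P_0)=O(n^{-1/2})$.

**Theorem 1.** *The coefficient is locally root-$n$ estimable at $\mathbb P_0$ if and only if at least one interval $I_k$ contains finitely many mass points, possibly none.*

For $K=1$ this condition is exactly Assumption 1 of Baer (2026). The theorem does not restrict the model $\mathcal G$: the competing distributions may have infinitely many mass points. Sufficiency holds because a multiple zero of $F_k$ can only split into real zeros. To first order, this leaves finitely many directions in which $F_k$ can move.

### 4.2 The limit distribution

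Let $\mathcal K$ be a nonempty set of intervals that each contain finitely many mass points under $\mathbb P_0$. Let $\hat\beta_{\mathcal K}$ be obtained by maximizing, subject to Assumption 2, the terms of (2) with $k\in\mathcal K$. If the total number of mass points is finite, we may take all intervals and obtain the maximum likelihood estimator. The number, sizes and locations of the mass points need not be known.

For $k\in\mathcal K$, let $\alpha_k$ be the true continuous mass. Let $\vartheta_{k1},\dots,\vartheta_{kq_k}$ be the distinct true jump sizes, with multiplicities $\nu_{kj}$. Put $\vartheta_{k0}=0$ and $w_{kj}(r)=r/(1+\vartheta_{kj}r)$. For a vector $\xi=(u,(a_{kj},b_{kj})_{k\in\mathcal K,\,0\le j\le q_k})$ with $u\in\mathbb R^p$, define
$$
\dot H_k(\ell;\xi)=u^\top\ell\,\frac{rF_{k0}'(r)}{F_{k0}(r)}+\sum_{j=0}^{q_k}\big\{a_{kj}w_{kj}(r)-b_{kj}w_{kj}(r)^2\big\},\qquad r=e^{\beta_0^\top\ell}.
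$$
Define the symmetric matrix $J$ by
$$
\xi^\top J\xi=\sum_{k\in\mathcal K}\mathbb E_0\Big\{Y_k\frac{1-h_{k0}(L)}{h_{k0}(L)}\dot H_k(L;\xi)^2\Big\}.
$$
Let $\mathcal C$ be the convex cone given by the following constraints:

- every $b_{kj}\ge0$;
- $b_{kj}=0$ if $j\ge1$ and $\nu_{kj}=1$;
- $a_{k0}\ge0$ and $b_{k0}=0$ if $\alpha_k=0$.

**Theorem 2.** *The matrix $J$ is positive definite. With $Z\sim N(0,J)$, the sequence $\sqrt n(\hat\beta_{\mathcal K}-\beta_0)$ converges in distribution to the $u$-component of*
$$
\arg\max_{\xi\in\mathcal C}\ \{\xi^\top Z-\tfrac12\xi^\top J\xi\}.
$$

The proof combines the cone argument of Chernoff (1954) with a second-order expansion of the kind used for overfitted mixtures (Chen, 1995).

**Example 2 (Continuous).** With no mass points, $\dot H_k=\alpha_kr\,u^\top\ell+a_{k0}r-b_{k0}r^2$. Fixing $b_{k0}=0$ gives the scores of Prentice and Gloeckler (1978). Thus allowing arbitrary hidden mass points costs one sign-constrained nuisance parameter per interval.

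**Example 2 (Discrete).** With one jump per interval and no continuous part, $\dot H_k=h_{k0}(u^\top\ell+a_{k1}/\vartheta_{k1})+a_{k0}r$ with $a_{k0}\ge0$. Fixing $a_{k0}=0$ gives the logistic scores. The cost is again one sign-constrained parameter per interval.

## 5 Minimax estimation

The preceding results concern a fixed true distribution. We now study the worst case,
$$
R_n=\inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal G}\ \mathbb E\,|\hat\beta-\beta(\mathbb P)| .
$$

**Theorem 3.**

*(a) If $0\notin B$ and $D_*=\min_{\beta\in B}D(\beta)$, then*
$$
R_n=n^{-1/2}\exp\Big[\Big\{\tfrac12\log\coth\Big(\frac{D_*}{4}\Big)+o(1)\Big\}\frac{\log n}{\log\log n}\Big].
$$

*(b) If $0$ is an interior point of $B$, then*
$$
R_n=\exp\big\{-(1+o(1))\sqrt{\log n\,\log\log n}\big\}.
$$

*In both cases the worst-case risk of the maximum likelihood estimator satisfies the same formula. The formulas remain valid if $\mathcal G$ is restricted to purely discrete $A$ with finitely many mass points.*

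Part (a) shows that the loss relative to $n^{-1/2}$ is smaller than every power of $n$, although it exceeds every power of $\log n$. The constant depends only on the range of the linear predictor. It diverges as that range shrinks, and part (b) shows that no polynomial rate survives. The least favorable coefficients in (b) have size $\exp\{-(\frac12+o(1))\sqrt{\log n\log\log n}\}$. Such an effect is easily detected, but its magnitude is confounded with the link.

The difficulty is already present in finite-dimensional submodels.

**Corollary 1.** *Suppose $0$ is an interior point of $B$. Restrict $\mathcal G$ to purely discrete $A$ with exactly $m$ mass points, at known times, in each interval. Then the minimax risk is at least $c_mn^{-1/(2m)}$ for some $c_m>0$ and all large $n$.*

For example, suppose a logistic hazard model with an unrestricted daily baseline is reported by week. Its coefficient cannot be estimated uniformly at a rate faster than $n^{-1/14}$.

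## 6 Discussion

The choice between the logit and complementary log-log links is usually treated as a modeling preference. Within the Cox model, the two links are the extreme cases of one family, and the position of the truth in that family records how much baseline mass sits at hidden mass points. Grouping leaves the coefficient identified when the covariates are continuous, but it changes the attainable precision. When the interval hazards are small, the two contrasts in Proposition 2 are close, and the issue is correspondingly minor.

Our results have limitations. The $o(1)$ terms in Theorem 3 decay slowly, so the formulas are not finite-sample approximations. The cone in Theorem 2 depends on the unknown mass points, so the theorem does not justify Wald intervals. We have not studied computation of the maximum likelihood estimator or its numerical performance. Grids that shrink with $n$, and designs that mix discrete and continuous covariates, also remain to be studied.

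# Supplementary Material

## A Preliminaries

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $r=e^{\beta^\top\ell}$. The continuous part of $\Lambda(\cdot;\ell)$ is $r$ times that of $A$, and $1-\delta\Lambda=1/(1+r\,\delta A)$. By independent censoring, $1-h_k(\ell)$ is the product integral of $1-\mathrm d\Lambda$ over $I_k$. This equals $e^{-\alpha r}\prod_j(1+\theta_jr)^{-1}$. Conversely, given $F_k$, spread $\alpha$ uniformly over $I_k$ and place the jumps $\theta_j$ at distinct points of $I_k$. ∎

*Proof of Proposition 2.* The intervals impose separate conditions, so fix one. Put $v_\ell=1/\{1-h_k(\ell)\}$. We need $F(1)=v_0$ and $F(e^\beta)=v_1$.

On $[0,\infty)$, the function $\log F$ is concave, $F-1$ is convex, and both vanish at zero. For $\beta\ge0$ this gives $\log v_1\le e^\beta\log v_0$ and $v_1-1\ge e^\beta(v_0-1)$. For $\beta\le0$ both inequalities are reversed. Hence $\beta$ lies between the two contrasts.

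Conversely, for $s\in[0,1]$ the function $F_s(z)=v_0^{(1-s)z}\{1+(v_0^s-1)z\}$ lies in $\mathcal F$ and has $F_s(1)=v_0$. The solution $\beta$ of $F_s(e^\beta)=v_1$ moves continuously from one contrast to the other. ∎

### A.2 Basic bounds

The Taylor coefficients of $F=\sum_jf_jz^j\in\mathcal F$ satisfy
$$
f_0=1,\qquad f_1=\sigma(F),\qquad 0\le f_j\le\sigma(F)^j/j!, \tag{4}
$$
because $1+\theta z$ is dominated coefficientwise by $e^{\theta z}$.

Parameterize $F$ by $(\sigma,\theta_1\ge\theta_2\ge\cdots)$, with the product topology. The set where $\sum_j\theta_j\le\sigma$ and $\sigma\in[\underline\sigma,\overline\sigma]$ is compact. We have
$$
\log F(r)=\sigma r-\sum_j\{\theta_jr-\log(1+\theta_jr)\},
$$
and the $j$th summand is at most $\overline\sigma^2r^2/(2j^2)$. Thus $H_k$ depends continuously on the parameters in supremum norm. In particular, the maximum likelihood estimators exist, and we take measurable versions.

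Under Assumptions 1 and 2, the functions $h_k$, $1-h_k$ and $\mathbb P(Y_k=1\mid L)$ are uniformly bounded away from zero. It follows from (2) that $|\mathrm d\tilde{\mathbb P}/\mathrm d\mathbb P-1|\le C\sum_k|\tilde H_k-H_k|(L)$. Also $h_k(L)=\mathbb E(N_k\mid L)/\mathbb E(Y_k\mid L)$, so $|\tilde H_k-H_k|(L)$ is at most a constant times the conditional total variation distance given $L$. Therefore
$$
d(\tilde{\mathbb P},\mathbb P)^2\ \asymp\ \chi^2(\tilde{\mathbb P},\mathbb P)\ \asymp\ \sum_k\|\tilde H_k-H_k\|_2^2 \tag{5}
$$
uniformly over $\mathcal G$. We normalize $d$ so that $d^2=1-\int(\mathrm d\mathbb P\,\mathrm d\tilde{\mathbb P})^{1/2}$.

### A.3 The fitted hazards

The next lemma uses a standard covering argument (cf. Wong and Shen, 1995).

**Lemma 1.** *For all large $n$ and all $\mathbb P\in\mathcal G$, the maximum likelihood estimator satisfies $\max_k\|\hat H_k-H_k\|_2\le Cn^{-1/2}\log n$ with probability at least $1-1/n$.*

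*Proof.* Let $R\ge1$ bound $e^{\beta^\top\ell}$. By (4), the Taylor terms of degree above $\lceil\log n\rceil$ contribute at most $1/n$ on $[0,R]$ for large $n$. Partition the parameter space by rounding $\beta$, and each $f_jR^j$ with $j\le\lceil\log n\rceil$, to precision $n^{-2}$. Choose one parameter in each nonempty cell. This gives at most $\exp(C\log^2n)$ distributions, which approximate every $(H_k)$ to within $C/n$ in supremum norm.

The representative of the maximum likelihood estimator has likelihood ratio at least $e^{-C}$ against $\mathbb P$. For a fixed $\tilde{\mathbb P}$, Markov's inequality applied to the square root of the ratio bounds the probability of this event by $e^{C/2}\exp\{-n\,d(\tilde{\mathbb P},\mathbb P)^2\}$. A union bound and (5) finish the proof. ∎

## B Proof of Proposition 3

We first treat one dimension.

**Lemma 2.** *Fix $M\ge1$. Let $F,G\in\mathcal F$ have $\sigma(F),\sigma(G)\in[1/M,M]$. Let $0<D\le M$ and $\gamma\in[-1,1)$. Put $\eta=1-\gamma$ and*
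$$
\epsilon=\frac1D\int_0^D|G(e^{\gamma x})-F(e^x)|\,\mathrm dx .
$$
*There are $C$ and $m_0$, depending only on $M$, such that $\eta\le\max\{C^m/m!,\ Cm^3\coth^m(D/4)\,\epsilon\}$ for all $m\ge m_0$.*

*Proof.* Constants in this proof depend only on $M$.

*Step 1: small $\gamma$.* On $[0,D]$, the derivative of $F(e^x)$ is at least $1/M$, and that of $G(e^{\gamma x})$ is at most $C\max(\gamma,0)$. So there is $\gamma_0\in(0,1)$ such that, for $\gamma\le\gamma_0$, their difference has slope at least $1/(2M)$. Then $\epsilon\ge D/(8M)$. The claim follows from $\coth(D/4)\ge\max(1,4/D)$ and $\eta\le2$. Assume from now on that $\gamma_0<\gamma<1$.

*Step 2: the $m$th derivative.* Put $b=e^D$ and $\phi(r)=G(r^\gamma)-F(r)$ for $r\in[1,b]$. Write $G=\sum_jg_jz^j$ and $(x)_m=x(x-1)\cdots(x-m+1)$. Then
$$
\phi^{(m)}(r)=\sum_{j\ge1}g_j\,(j\gamma)_m\,r^{j\gamma-m}-F^{(m)}(r). \tag{6}
$$
The term $j=1$ has constant sign. Its absolute value is at least
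$$
M^{-1}\gamma_0\,\eta\,(m-2)!\,r^{-m}. \tag{7}
$$

Next let $2\le j<m$. The reflection formula gives $|(x)_m|=\Gamma(x+1)\Gamma(m-x)|\sin\pi x|/\pi$ for $0<x<m$. We have
$$
|\sin\pi j\gamma|\le j\sin\pi\gamma,\qquad \Gamma(j\gamma+1)\le j!,\qquad \Gamma(\gamma+1)\ge\tfrac12 .
$$
By convexity, the slope of $\log\Gamma$ over $[m-j\gamma,m-\gamma]$ is at least its slope over $[1,m-1]$, which is at least $\log\{(m-2)/e\}$. Using (4), for $m\ge5$ the absolute ratio of the $j$th term of (6) to the first is therefore at most
$$
2jM^2\Big[Mb\,\{(m-2)/e\}^{-\gamma_0}\Big]^{j-1}.
$$
Choose $m_0$ so that these bounds sum over $j\ge2$ to at most $1/4$ whenever $m\ge m_0$.

Finally let $j\ge m$. We have $|(j\gamma)_m|\le j!/(j-m)!$. Indeed, $(x)_m$ is nonnegative and increasing for $x\ge m-1$, and $|(x)_m|\le m!$ for $0\le x\le m-1$. By (4), these terms sum in absolute value to at most $M^me^{Mb}$. The same bound holds for $F^{(m)}(r)$.

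Suppose $\eta>C^m/m!$, since otherwise there is nothing to prove. For $C$ large enough, $2M^me^{Mb}$ is at most a quarter of (7). Hence $\phi^{(m)}$ has constant sign on $[1,b]$, and
$$
|\phi^{(m)}(r)|\ge c\,\eta\,(m-2)!\,r^{-m}.
$$

*Step 3: a Legendre coefficient.* By Rodrigues' formula, the Legendre polynomial on $[1,b]$ is
$$
\Pi_m(r)=\frac{1}{m!\,(b-1)^m}\frac{\mathrm d^m}{\mathrm dr^m}\{(r-1)^m(r-b)^m\},
$$
and $|\Pi_m|\le1$ there. Integrating by parts $m$ times,
$$
\int_1^b|\phi|\ \ge\ \Big|\int_1^b\phi\,\Pi_m\Big|\ \ge\ \frac{c\,\eta}{m^2}\int_1^bU(r)^m\,\mathrm dr,\qquad U(r)=\frac{(r-1)(b-r)}{(b-1)r}.
$$
The function $U$ is concave and nonnegative, with maximum $U(\sqrt b)=\tanh(D/4)$. So it lies above the tent function with that peak, and
$$
\int_1^bU^m\ge\frac{(b-1)\tanh^m(D/4)}{m+1}.
$$
Since $\int_1^b|\phi|\le bD\epsilon\le b(b-1)\epsilon$, the lemma follows. ∎

*Proof of Proposition 3.* Let $\mathcal L$ contain the ball of radius $r_0$ about $\ell_c$. Let $\ell_+$ and $\ell_-$ maximize and minimize $\beta^\top\ell$ over $\mathcal L$. Put
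$$
v=(1-\kappa)(\ell_+-\ell_-)\pm\frac{\kappa r_0}{2}\,\frac{\beta-\tilde\beta}{|\beta-\tilde\beta|},
$$
with the sign chosen so that $|(\beta-\tilde\beta)^\top v|\ge\kappa r_0|\beta-\tilde\beta|/2$. Since $D(\beta)\ge2r_0|\beta|$, we have $\beta^\top v\ge(1-2\kappa)D(\beta)$.

For every $\ell_0$ within distance $\kappa r_0/2$ of $(1-\kappa)\ell_-+\kappa\ell_c$, convexity puts the segment from $\ell_0$ to $\ell_0+v$ inside $\mathcal L$. By Fubini's theorem and the lower bound on the density, there is one such segment on which the average of $|F_k(e^{\beta^\top\ell})-\tilde F_k(e^{\tilde\beta^\top\ell})|$ is at most $C_\kappa\epsilon$.

Put $D=\max(|\beta^\top v|,|\tilde\beta^\top v|)>0$. Orient the segment so that the linear predictor attaining this maximum increases by $D$. The other then changes by $\gamma D$, where $\gamma\in[-1,1)$ and $(1-\gamma)D=|(\beta-\tilde\beta)^\top v|$. Absorb the values of the two linear predictors at the starting point into $F_k$ and $\tilde F_k$. This multiplies each $\sigma$ by a factor bounded away from zero and infinity. Lemma 2 now applies with $M$ depending only on $\mathcal G$. ∎

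## C Proofs for Section 4

### C.1 Proof of Theorem 2

*Step 1: consistency.* The expected criterion is maximized exactly when $H_k=H_{k0}$ for all $k\in\mathcal K$. By Proposition 3 this forces $\beta=\beta_0$. Since $\beta_0\ne0$, the entire functions $F_k$ and $F_{k0}$ then agree on an interval, and so have the same parameters. The criterion is bounded and continuous on a compact parameter space. Wald's argument gives consistency of $\beta$ and of the $F_k$, $k\in\mathcal K$, in the topology of Section A.2.

*Step 2: nonsingularity.* If $\xi^\top J\xi=0$, then $\dot H_k(\cdot;\xi)$ vanishes on $\mathcal L$ for each $k\in\mathcal K$. The function $rF_{k0}'/F_{k0}$ is positive and rational, so $u^\top\ell$ is a rational function of $r=e^{\beta_0^\top\ell}$ on $\mathcal L$. Moving orthogonally to $\beta_0$ shows that $u$ is a multiple of $\beta_0$. Since $\log r$ is not rational, $u=0$. The functions $w_{kj}$ have simple poles at distinct points, with $w_{k0}$ having its pole at infinity. Hence all $a_{kj}$ and $b_{kj}$ vanish.

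*Step 3: local coordinates.* Fix $k$ and suppress it from $q$, $\vartheta_j$, $\nu_j$, $w_j$, $a_j$ and $b_j$. Let $F$, with continuous mass $\alpha$, be close to $F_{k0}$. Its largest jumps can be written as $\vartheta_j+e_{jl}$ for $1\le j\le q$ and $1\le l\le\nu_j$. Denote the remaining jumps, possibly infinitely many, by $e_{0l}\ge0$. Define
$$
a_0=\alpha-\alpha_k+\sum_le_{0l},\qquad a_j=\sum_le_{jl}\ \ (j\ge1),\qquad b_j=\frac12\sum_le_{jl}^2\ \ (j\ge0).
$$
As $F\to F_{k0}$, we have $\sup|e_{jl}|\to0$ and $\sum_ja_j=\sigma(F)-\sigma(F_{k0})\to0$. So all these coordinates tend to zero. Together with $u=\beta-\beta_0$, they define a vector $\xi$ for each parameter near the truth.

We have the identity
$$
\log F(r)-\log F_{k0}(r)=(\alpha-\alpha_k)r+\sum_{j,l}\log\{1+e_{jl}w_j(r)\}.
$$
Expand each logarithm to second order. On compact subsets of $(0,\infty)$, the remainder and any fixed number of its derivatives are $O(\sum|e_{jl}|^3)=O(|\xi|^{3/2})$. Substituting $r=e^{\beta^\top\ell}$ and expanding in $u$ gives
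$$
H_k-H_{k0}=\dot H_k(\cdot;\xi)+O(|\xi|^{3/2}) \tag{8}
$$
in the $C^p$ norm on a ball containing $\mathcal L$.

*Step 4: the cone.* Every attained $\xi$ lies within $O(|\xi|^2)$ of $\mathcal C$. Indeed, all $b_j\ge0$. If $\nu_j=1$, then $b_j=a_j^2/2$. If $\alpha_k=0$, then $a_0\ge0$ and $b_0\le a_0^2/2$.

Conversely, every small $\xi\in\mathcal C$ is attained up to $O(|\xi|^2)$, as follows.

- If $\nu_j=1$, take $e_{j1}=a_j$.
- If $\nu_j\ge2$, take $(e_{jl})_l=(a_j/\nu_j)(1,\dots,1)+\sqrt{b_j}\,(1,-1,0,\dots,0)$.
- For $j=0$, take one new jump $\sqrt{2b_0}$ and put $\alpha=\alpha_k+a_0-\sqrt{2b_0}$.

These parameters satisfy Assumption 2 because $\beta_0$ and $\sigma(F_{k0})$ are interior points.

*Step 5: the likelihood.* The first derivative of a summand of (2) in $H_k$, at the truth, is $V_k=Y_k\{N_k-h_{k0}(L)\}/h_{k0}(L)$. It is bounded and has conditional mean zero given $L$. The $V_k$ are conditionally uncorrelated, with variances $\mathbb E_0(Y_k\mid L)(1-h_{k0})/h_{k0}$. The second derivative is $-N_k(1-h_{k0})/h_{k0}^2$, and the third is uniformly bounded.

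The unit ball of $C^p$ on a bounded convex subset of $\mathbb R^p$ has supremum-norm entropy $O(1/\varepsilon)$. The bracketing maximal inequality therefore gives
$$
\sup_{\|f\|_{C^p}\le1}\Big|n^{-1/2}\sum_iV_{ik}f(L_i)\Big|=O_{\mathbb P}(1)
$$
(van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.2). By (8) and Taylor's theorem, the criterion minus its value at the truth equals
$$
\sqrt n\,\xi^\top Z_n-\tfrac n2\,\xi^\top J_n\xi+O_{\mathbb P}(\sqrt n\,|\xi|^{3/2})+O(n|\xi|^{5/2}), \tag{9}
$$
uniformly near the truth. Here $J_n\to J$ in probability, and $Z_n$ converges in distribution to $N(0,J)$.

At the estimator, (9) is nonnegative. Steps 1 and 2 then give $\hat\xi=O_{\mathbb P}(n^{-1/2})$. On that scale the remainders in (9) are $o_{\mathbb P}(1)$. By Step 4, $\sqrt n\,\hat\xi$ is within $o_{\mathbb P}(1)$ of a point of $\mathcal C$ that maximizes $\xi^\top Z_n-\frac12\xi^\top J\xi$ over $\mathcal C$ up to $o_{\mathbb P}(1)$. By strong concavity and convexity of $\mathcal C$, it is within $o_{\mathbb P}(1)$ of the exact maximizer. That maximizer is a Lipschitz function of $Z_n$, and the theorem follows. ∎

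### C.2 Proof of Theorem 1

*Sufficiency.* Suppose $I_k$ has finitely many mass points, and use $\hat\beta_{\{k\}}$. Let $d(\mathbb P^{(n)},\mathbb P_0)=O(n^{-1/2})$. By (5), the likelihood ratio of the $n$-fold products has bounded second moment under $\mathbb P_0$. Theorem 2 and the Cauchy–Schwarz inequality show that $\sqrt n(\hat\beta_{\{k\}}-\beta_0)$ is bounded in probability under $\mathbb P^{(n)}$.

By compactness and identification, the parameters $(\beta,F_k)$ of $\mathbb P^{(n)}$ converge to $(\beta_0,F_{k0})$. Then (8) and the nonsingularity of $J$ give
$$
|\beta(\mathbb P^{(n)})-\beta_0|\le|\xi|=O(\|H_k-H_{k0}\|_2)=O(n^{-1/2}).
$$

*Necessity.* Suppose every interval has infinitely many mass points. Let $[r_-,r_+]\subset(0,\infty)$ be the range of $e^{\beta_0^\top\ell}$. For each $k$, the true jump sizes $\theta_{kj}>0$ tend to zero.

We claim that the functions $r/(1+\theta_{kj}r)$, $j\ge1$, span a dense subspace of $C[r_-,r_+]$. If a signed measure $\mu$ annihilates them, then $\theta\mapsto\int r(1+\theta r)^{-1}\mathrm d\mu$ is analytic near zero and has zeros accumulating there. So it vanishes near zero, and $\int r^i\,\mathrm d\mu=0$ for all $i\ge1$. By the Weierstrass theorem, $\mu=0$, which proves the claim.

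Given $\varepsilon>0$, we can therefore choose finitely many nonzero $u_{kj}$ such that, for each $k$,
$$
\max_{r\in[r_-,r_+]}\Big|\,r\log r\,\frac{F_{k0}'(r)}{F_{k0}(r)}+\sum_j\frac{u_{kj}\,r}{1+\theta_{kj}r}\Big|\le\varepsilon .
$$
Let $\mathbb P_s$ have coefficient $(1+s)\beta_0$ and jumps $\theta_{kj}+su_{kj}$. It lies in $\mathcal G$ for small $s$. The expression inside the absolute value is the derivative of $H_k$ at $s=0$. By (5), $d(\mathbb P_s,\mathbb P_0)\le C\varepsilon s$ for all sufficiently small $s>0$, with $C$ independent of $\varepsilon$.

Let $\varepsilon_n\to0$ slowly enough, and take $s=(n\varepsilon_n)^{-1/2}$. This gives $\mathbb P^{(n)}$ with
$$
\sqrt n\,d(\mathbb P^{(n)},\mathbb P_0)\to0,\qquad \sqrt n\,|\beta(\mathbb P^{(n)})-\beta_0|\to\infty .
$$
The total variation distance between the $n$-fold products tends to zero. No estimator can then be root-$n$ consistent under both sequences. ∎

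## D Proofs for Section 5

Write $s_n=\sqrt{\log n\log\log n}$.

### D.1 Upper bounds

The event excluded in Lemma 1 contributes $O(1/n)$ to the risk. Off that event, and when $\hat\beta\neq\beta$, apply Proposition 3 to the truth and the estimator, with $\epsilon\le Cn^{-1/2}\log n$. All estimates below are uniform over $\mathcal G$.

*Part (a).* Take $m=\lceil(1+\kappa)\log n/(2\log\log n)\rceil$. Then $C^m/m!\le n^{-1/2}$ for large $n$, so (3) gives
$$
|\hat\beta-\beta|\le C_\kappa m^3\coth^m\{(1-2\kappa)D_*/4\}\,n^{-1/2}\log n .
$$
Take logarithms, let $n\to\infty$, and then let $\kappa\to0$.

*Part (b).* Fix $\kappa\in(0,1/4)$. Choose $C_1$ so that $\coth(D/4)\le C_1/D$ over the bounded range of $D$. Put $x=\log(C_1/D)\ge0$ and $y=\log(2/\eta)\ge0$. Then $|\hat\beta-\beta|\le C_\kappa e^{-x-y}$, so it suffices to show that $x+y>(1-\kappa)s_n$ for large $n$.

Suppose instead that $x+y\le(1-\kappa)s_n$, and take $m=\lceil(2y+\kappa s_n)/\log\log n\rceil$. Then $\log m=(\frac12+o(1))\log\log n$, and
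$$
\log(m!/C^m)=(1+o(1))(y+\kappa s_n/2)>y .
$$
Thus $\eta>C^m/m!$, and the second bound in (3) must hold. Taking logarithms of that bound,
$$
\tfrac12\log n\le mx+O(s_n)\le\frac{2x(y+\kappa s_n/2)}{\log\log n}+O(s_n)\le\tfrac12(1-\kappa/2)^2\log n+O(s_n).
$$
The last step uses $4x(y+\kappa s_n/2)\le(x+y+\kappa s_n/2)^2$. This is impossible for large $n$. ∎

### D.2 A least favorable pair

The next lemma nearly reverses Lemma 2. The point needing care is that the approximating polynomial must have only negative zeros.

**Lemma 3.** *Fix $0<a_*<b_*$. There is $C_0\ge2$ with the following property. Let $m\ge1$, $a_*\le a<b\le b_*$ and $0<\eta\le(C_0m)^{-m}$. Put $\gamma=1-\eta$ and $D=\log(b/a)$. Then there are polynomials $F,G\in\mathcal F$ of degree $m$, with $\sigma(F),\sigma(G)\in[\underline\sigma,\overline\sigma]$, such that*
$$
\max_{r\in[a,b]}|G(r^\gamma)-F(r)|\le C_0m\,\eta\,\tanh^m(D/4).
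$$

*Proof.* Constants may depend on $a_*,b_*,\underline\sigma,\overline\sigma$, but not on $m,a,b,\eta$.

*Step 1: the polynomial $G$.* Put $\sigma_0=(\underline\sigma+\overline\sigma)/2$ and
$$
G(z)=\prod_{j=1}^m\Big\{1+\frac{z}{\lambda(m+j)}\Big\},\qquad\lambda=\frac1{\sigma_0}\sum_{j=1}^m\frac1{m+j}\le\frac1{\sigma_0}.
$$
Then $\sigma(G)=\sigma_0$. At the points $y_i=-\lambda(m+i+\frac12)$, $i=0,\dots,m$, the sign of $G$ is $(-1)^i$, and
$$
|G(y_i)|=\prod_{j=1}^m\frac{|j-i-\frac12|}{m+j}\ge\frac{2^{-m}\,i!\,(m-i)!\,m!}{(2m)!}\ge16^{-m}. \tag{10}
$$

*Step 2: divided differences.* Let $\psi(z)=G(z^\gamma)-G(z)$. On the half-disc $\{\operatorname{Re}z>0,\ |z|\le2b_*\}$,
$$
|z^\gamma-z|\le\int_\gamma^1|z|^s|\log z|\,\mathrm ds\le C\eta .
$$
By (4), $\psi$ is analytic and bounded by $C\eta$ there. For $r\in[a,b]$, Cauchy's estimate on the disc of center $r$ and radius $r$ gives $|\psi^{(i)}(r)|\le C\eta\,i!\,r^{-i}$. Leibniz's rule then shows that $\chi(r)=\psi(r)/r$ satisfies
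$$
|\chi^{(i)}(r)|\le C\eta\,(i+1)\,i!\,r^{-i-1}.
$$
The Hermite–Genocchi formula writes a divided difference of order $i$ as an integral of the $i$th derivative over a simplex. Comparing with the function $1/r$, whose divided differences are $(-1)^i/(x_0\cdots x_i)$, we obtain
$$
|\chi[x_0,\dots,x_i]|\le\frac{C\eta\,(i+1)}{x_0\cdots x_i},\qquad x_0,\dots,x_i\in[a,b]. \tag{11}
$$

*Step 3: interpolation.* Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial $T_m$ transferred to $[a,b]$, and put $\omega(z)=\prod_l(z-x_l)$. Define
$$
Q(z)=z\sum_{i=1}^m\chi[x_1,\dots,x_i]\prod_{l<i}(z-x_l),\qquad F=G+Q .
$$
For $r\in[a,b]$, Newton's formula gives $G(r^\gamma)-F(r)=\psi(r)-Q(r)=r\,\omega(r)\,\chi[x_1,\dots,x_m,r]$. By (11), the absolute value of this is at most
$$
C\eta(m+1)\frac{|\omega(r)|}{|\omega(0)|}\le\frac{C\eta(m+1)}{T_m\{(b+a)/(b-a)\}}\le2C\eta(m+1)\tanh^m(D/4).
$$
The last step uses $T_m(x)\ge\frac12(x+\sqrt{x^2-1})^m$, where the base equals $\coth(D/4)$ at $x=(b+a)/(b-a)$.

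*Step 4: the zeros of $F$.* By (11), $|Q(z)|\le C\eta\,m^2|z|\,(1+|z|/a_*)^{m-1}$. Since $|y_i|\le3m/\sigma_0$, we get $|Q(y_i)|\le\eta(Cm)^m$. Also $|Q'(0)|\le Cm^2\eta$. For $C_0$ large enough, $|Q(y_i)|<16^{-m}$ and $\sigma_0+Q'(0)\in[\underline\sigma,\overline\sigma]$.

By (10), $F$ alternates in sign at the $m+1$ negative points $y_i$. It has degree at most $m$ and $F(0)=1$. So it has exactly $m$ zeros, all negative, and $F\in\mathcal F$. ∎

### D.3 Lower bounds

Let $\beta\ne0$, and suppose $\beta$ and $(1-\eta)\beta$ lie in $B$. Apply Lemma 3 with $[a,b]$ the range of $e^{\beta^\top\ell}$, so that $D=D(\beta)$. Let $\mathbb P$ have parameters $(\beta,F,\dots,F)$, and let $\tilde{\mathbb P}$ have parameters $((1-\eta)\beta,G,\dots,G)$. Both are purely discrete with $m$ mass points per interval, which may be placed at any prescribed times. By (5),
$$
d(\mathbb P,\tilde{\mathbb P})\le Cm\,\eta\,\tanh^m(D/4). \tag{12}
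$$
If $n\,d(\mathbb P,\tilde{\mathbb P})^2\le1/8$, the total variation distance between the $n$-fold products is at most $1/2$. Le Cam's two-point bound then gives $R_n\ge\eta|\beta|/4$.

*Part (a).* Fix an interior point $\beta$ of $B$ and $\kappa\in(0,1)$. Take
$$
m=\Big\lfloor\frac{(1-\kappa)\log n}{2\log\log n}\Big\rfloor,\qquad\eta=m^{-2}n^{-1/2}\coth^m\{D(\beta)/4\}.
$$
Then $\eta=n^{-1/2+o(1)}$ and $(C_0m)^{-m}=n^{-(1-\kappa)/2+o(1)}$, so Lemma 3 applies for large $n$. The bound (12) is $o(n^{-1/2})$, so $R_n\ge\eta|\beta|/4$. Now let $\kappa\to0$ and $D(\beta)\to D_*$. The latter is possible because $B$ is the closure of its interior.

*Part (b).* Take $m=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $\eta=(C_0m)^{-m}$. Choose $\beta$ in a fixed direction with $D(\beta)=n^{-1/(2m)}$, which tends to zero. Since $\tanh(D/4)\le D$, the bound (12) is at most $Cm\eta\,n^{-1/2}=o(n^{-1/2})$. Both $\eta$ and $|\beta|$ equal $\exp\{-(\frac12+o(1))s_n\}$. Hence $R_n\ge\exp\{-(1+o(1))s_n\}$.

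Together with Section D.1, this proves Theorem 3. ∎

*Proof of Corollary 1.* Keep $m$ and $\eta=(C_0m)^{-m}$ fixed. Choose $\beta$ with $D(\beta)=c\,n^{-1/(2m)}$, where $c$ is small enough that (12) is at most $(8n)^{-1/2}$. The two-point bound gives the claim. ∎
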